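\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\dd}{\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\W}{\mathcal W}
\newcommand{\ee}{\mathbf e}
\newcommand{\ii}{\mathrm i}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{The nonlinear heat equation for pinned anharmonic crystals with self-consistent thermostats, under a uniform log-Sobolev inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a pinned anharmonic crystal on a discrete torus of any dimension. Each oscillator is coupled to a Langevin thermostat whose temperature equals, at all times, the mean square velocity of that oscillator. This is the time-dependent version of the self-consistent model of Bolsterli, Rich and Visscher. The potentials have bounded derivatives of order two and more, and need not be convex. We assume that the Gibbs measures satisfy a log-Sobolev inequality, uniformly in the volume, in the relevant range of temperatures. The initial law is a local Gibbs state, or a thermostatted steady state, with a Lipschitz temperature profile. For any positive friction, we prove that on the diffusive scale the temperature converges to the solution of the nonlinear heat equation with the Green--Kubo conductivity. The rate is polynomial and uniform over all sites and all times. Local equilibrium holds with the same uniformity, and Fourier's law holds on every bond at positive macroscopic times.
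\end{abstract}

\section{Introduction}

\subsection{Classical results for crystals with Langevin thermostats}

A crystal with Langevin thermostats is a diffusion $Z=(q_i,p_i)_{i\in\Lambda}$, indexed by a finite $d$-dimensional lattice $\Lambda$, which solves
\begin{equation}\label{eq:sde}
\left\{\begin{array}{rcl}
\dd q_i&=&p_i\,\dd t\\
\dd p_i&=&-\partial_iU(q)\,\dd t-\gamma p_i\,\dd t+\sqrt{2\gamma T_i}\,\dd W_i\,,
\end{array}\right.
\qquad U(q)=\sum_iV(q_i)+\sum_{i\sim k}F(q_i-q_k)\,.
\end{equation}
Here $q_i,p_i\in\R$, the last sum runs over the bonds, $\gamma>0$ is the friction and the $W_i$ are independent Brownian motions. When the temperatures $T_i$ are all equal, the Gibbs measure is invariant. Otherwise the steady state is in general not explicit.

Bolsterli, Rich and Visscher \cite{BRV} proposed to fix the temperatures on the boundary, and to tune the others so that, in the steady state, the inner thermostats exchange no energy with the crystal on average. Heat is then carried by the Hamiltonian forces alone. For harmonic potentials, Bonetto, Lebowitz and Lukkarinen \cite{BLL} proved that this self-consistent steady state obeys Fourier's law. The anharmonic case was studied perturbatively in \cite{PF}, and then by Bonetto, Lebowitz, Lukkarinen and Olla \cite{BLLO}, which is the closest work to ours. For asymptotically quadratic potentials, they showed that self-consistent profiles exist and that the Green--Kubo conductivity is finite. At a fixed temperature difference, they bounded the current by $C/N$, with $N$ the size of the crystal, provided the profile is bounded uniformly in $N$. They left this last bound open. In the harmonic case it comes from a maximum principle, because $(T_i)\mapsto(\E p_i^2)$ is then given by a stochastic matrix. No such structure is known for other potentials.

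\subsection{The time-dependent problem}

We impose self-consistency at all times. That is, we consider \eqref{eq:sde} on the torus $\Lambda_N=(\Z/N\Z)^d$ with
\begin{equation}\label{eq:sc}
T_i(t)=\E\big[p_i(t)^2\big]\,,\qquad i\in\Lambda_N,\ t\geqslant0\,.
\end{equation}
Since $\sqrt{T_i}=\|p_i\|_{L^2}$, this is a McKean--Vlasov equation with Lipschitz coefficients, and it has a unique solution for every square integrable initial condition. The mean energy is locally conserved. One therefore expects that $T_i(N^2t)\simeq\theta(t,i/N)$, where
\begin{equation}\label{eq:heat}
\partial_t\,e(\theta)=\na\cdot\big(\kappa(\theta)\na\theta\big)\,,
\end{equation}
with $e$ the equilibrium energy per site and $\kappa$ the Green--Kubo conductivity.

For harmonic potentials the second moments solve closed linear equations. These are the same as for the crystal with random velocity flips (see \cite{BKLL} for the stationary correspondence). For harmonic chains with such conservative noises the linear heat equation has been derived, see for instance \cite{MSimon,Lukkarinen,KOS}. In particular, Lukkarinen \cite{Lukkarinen} uses a renewal equation for the kinetic temperatures, and our proof goes through an approximate nonlinear equation of this type. For anharmonic chains, Olla and Sasada \cite{OS} obtained the linearised heat equation for equilibrium fluctuations under a different, conservative noise. Letizia and Olla \cite{LO} obtained the macroscopic evolution of the stretch when the temperatures are imposed. We are not aware of an earlier derivation of \eqref{eq:heat} from \eqref{eq:sde}--\eqref{eq:sc} with anharmonic potentials.

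\subsection{From contraction to heat conduction: general questions}

Our starting point is a result of Monmarch\'e \cite[Proposition 6]{Mon}. For a uniformly convex chain with bounded Hessians and a high enough friction, the parallel coupling of \eqref{eq:sde} contracts almost surely, at a rate that depends neither on $N$ nor on the temperatures. This suggests that the state near a site is determined by the temperatures at nearby sites and recent times. Then \eqref{eq:sc} becomes a closed, almost local equation for the field $T$.

Two questions arise. First, this contraction requires convexity and can fail at low friction \cite[Proposition 4]{Mon}, whereas \eqref{eq:heat} should hold without such restrictions. What can replace it? We will see that relaxation towards the Gibbs measure at \emph{constant} temperature is enough, as long as $T$ varies slowly.

Second, why should $T$ vary slowly, or even remain bounded, during a time $N^2$? This is the difficulty met in \cite{BLLO}. In place of a maximum principle we prove a H\"older estimate for $T$ down to the lattice scale. It is obtained by blow-up, in the spirit of Avellaneda and Lin \cite{AL} and L.~Simon \cite{LSimon}, from a Liouville theorem for the linearisation of \eqref{eq:sc}.

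\subsection{Main contributions and organization}

All our results concern smooth pinned potentials with bounded derivatives of order two and more (Assumption~\ref{A1}), in a range of temperatures where a uniform log-Sobolev inequality holds (Assumption~\ref{A2}). The dimension and the friction are arbitrary.
\begin{itemize}
\item For initial laws associated with a Lipschitz temperature profile, we derive \eqref{eq:heat}, local equilibrium and Fourier's law on each bond, with a polynomial rate which is uniform in time. This is Theorem~\ref{thm:main}.
\item For slowly varying temperatures, we establish a linear response formula whose error is of higher order, uniformly in the volume and in time (Proposition~\ref{prop:response}).
\item We show that the only undamped mode of the linearised self-consistent dynamics is the constant one (Lemma~\ref{lem:symbol}). This gives both the Liouville theorem and the positivity of $\kappa$.
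\end{itemize}
The main result is stated in Section~\ref{sec:main}. Section~\ref{sec:eq} gathers estimates, uniform in the volume, which rest on known techniques. Section~\ref{sec:response} is devoted to the response formula and to the linearised equation. Theorem~\ref{thm:main} is proven in Section~\ref{sec:proof}.

\subsection*{Notations}

We take $N\geqslant3$ and identify $\Lambda_N$ with $\Z^d\cap(-N/2,N/2]^d$. For $k\in\Z^d$, $|k|$ is the $\ell^1$ norm, and $(\ee_a)_{1\leqslant a\leqslant d}$ is the canonical basis. Translations of the torus act by $(\tau_iz)_k=z_{i+k}$. In order to compare different volumes, configurations are extended by zero to $\Z^d$, and we set
\[\|z\|_*^2=\sum_ke^{-|k|}|z_k|^2\,,\qquad\omega(z)=1+\sum_k(1+|k|)^{-d-1}|z_k|^2\,.\]
We write $\W$ for the quadratic Wasserstein distance associated with $\|\cdot\|_*$.

Temperatures and mean values are extended periodically to $\Z^d$. For space-time points $X=(k,s)$ and $X'=(k',s')$, a function $u$ and $\alpha\in(0,1]$, let
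\[\rho(X,X')=1+|k-k'|+|s-s'|^{1/2}\,,\qquad[u]_{\alpha,t}=\sup_{X,X':\ s,s'\leqslant t}\frac{|u(X)-u(X')|}{\rho(X,X')^\alpha}\,.\]

The constants $C,c>0$ may change from line to line. They never depend on the volume, on the site, on the time, or on the temperature in the interval $I$ introduced below. The same goes for the exponent $\beta\in(0,1)$, which is decreased finitely many times and is fixed from Section~\ref{sec:proof} on. It comes from the elementary bounds, valid for $u\geqslant0$, $\varepsilon\in(0,1]$ and $\beta\leqslant c/(2c+2C)$,
\begin{equation}\label{eq:interp}
\min\big(e^{-cu},e^{Cu}\varepsilon\big)\leqslant e^{-cu/2}\varepsilon^\beta\,,\qquad\inf_{v\geqslant0}\big(e^{-cv}+e^{Cv}\varepsilon\big)\leqslant2\varepsilon^\beta\,.
\end{equation}

\section{The heat equation for self-consistent crystals}\label{sec:main}

The following two assumptions are in force in the whole article.

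\begin{assu}\label{A1}
The potentials $V,F\in\mathcal C^\infty(\R)$ have bounded derivatives of every order $\geqslant2$, $F$ is even, and $F''$ is not identically zero. There exist $\lambda>4d\lambda'\geqslant0$ and $C_0$ such that, for all $r\in\R$,
\[rV'(r)\geqslant\lambda r^2-C_0\,,\qquad rF'(r)\geqslant-\lambda'r^2-C_0\,.\]
\end{assu}

Let $\pi_T^N$ be the probability measure on $(\R^2)^{\Lambda_N}$ with density proportional to $e^{-H/T}$, where $H=U(q)+|p|^2/2$.

\begin{assu}\label{A2}
We are given an interval $I=[T_-,T_+]\subset(0,\infty)$ and $C_{LS}>0$ such that, for all $N\geqslant 3$, $T\in I$ and smooth positive $g$,
\[\mathrm{Ent}_{\pi_T^N}(g)\leqslant C_{LS}\int\frac{|\na g|^2}g\,\dd\pi_T^N\,.\]
\end{assu}

At constant temperature $T$, the generator of \eqref{eq:sde} is $L=\mathcal A+\gamma\mathcal S$ with
\[\mathcal A=p\cdot\na_q-\na U\cdot\na_p\,,\qquad\mathcal S=T\Delta_p-p\cdot\na_p\,.\]
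In $L^2(\pi_T^N)$, $\mathcal A$ is skew-symmetric and $\mathcal S$ is symmetric. We write $P_t=P_t^{N,T}$ for the semigroup. The local energies and currents are
\[h_i=\frac{p_i^2}2+V(q_i)+\frac12\sum_{k\sim i}F(q_k-q_i)\,,\qquad j_i^a=-\frac{p_i+p_{i+\ee_a}}2\,F'(q_{i+\ee_a}-q_i)\,.\]
They satisfy
\begin{equation}\label{eq:Lh}
\mathcal Ah_i=-\sum_a\big(j_i^a-j_{i-\ee_a}^a\big)\,,\qquad\mathcal Sh_i=T-p_i^2\,.
\end{equation}
We write $h=h_0$, $j^a=j_0^a$, $\mathcal O=\{p_0^2,h,j^1,\dots,j^d\}$ and $\av f_i(t)=\E f(\tau_iZ_t)$. Under \eqref{eq:sc}, the relations \eqref{eq:Lh} give the conservation law
\begin{equation}\label{eq:cons}
\partial_t\av h_i+\sum_a\big(\av{j^a}_i-\av{j^a}_{i-\ee_a}\big)=0\,,\qquad t>0\,.
\end{equation}

\subsection{Main result}

We first define the coefficients of \eqref{eq:heat}. The formula for $\kappa$ is that of \cite[Theorem 8]{BLLO}.

\begin{prop}\label{prop:coeff}
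Under Assumptions~\ref{A1} and \ref{A2}, for $T\in I$, $\pi_T^N$ converges for $\W$ to a measure $\pi_T$. Set
\[e(T)=\pi_T(h)\,,\qquad\kappa(T)=\frac1{T^2}\sum_{k\in\Z^d}\int_0^\infty\lim_{N\to\infty}\pi_T^N\big(j_k^1\,P_sj_0^1\big)\,\dd s\,.\]
The limit exists, and the sum and the integral converge absolutely. Moreover $e\in\mathcal C^1(I)$, the functions $e'$ and $\kappa$ are H\"older continuous, $e'\geqslant1/2$ and $\kappa>0$.
\end{prop}

Let $\theta_0$ be a Lipschitz function from $\TT^d=(\R/\Z)^d$ to the interior of $I$. For the unknown $e(\theta)$, \eqref{eq:heat} is a uniformly parabolic equation in divergence form, whose coefficient is a H\"older function of the unknown. We use the following classical facts \cite{LSU,Lieberman}. There is a unique weak solution $\theta$ with initial condition $\theta_0$, and it takes its values in $[\min\theta_0,\max\theta_0]$. It is uniformly H\"older continuous on $[0,\infty)\times\TT^d$. For each $t_0>0$, $\na\theta$ is bounded and uniformly H\"older continuous on $[t_0,\infty)\times\TT^d$.

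We consider two initial laws associated with $\theta_0$:
\begin{enumerate}[label=(\alph*)]
\item the local Gibbs state, with density proportional to $\exp\big(-\sum_ih_i/\theta_0(i/N)\big)$;
\item a steady state of \eqref{eq:sde} with the imposed temperatures $T_i=\theta_0(i/N)$.
\end{enumerate}

\begin{thm}\label{thm:main}
Let $d\geqslant1$ and $\gamma>0$. Under Assumptions~\ref{A1} and \ref{A2}, let $\theta_0$ be as above, and let $Z$ solve \eqref{eq:sde}--\eqref{eq:sc} on $\Lambda_N$ with the initial law (a) or (b). There exist $\nu,C,N_0>0$ such that the following holds for all $N\geqslant N_0$ and $i\in\Lambda_N$.
\begin{enumerate}[label=(\roman*)]
\item (Heat equation.) For all $t\geqslant0$,
\[\big|T_i(N^2t)-\theta(t,i/N)\big|\leqslant CN^{-\nu}\,.\]
\item (Local equilibrium.) For all $t\geqslant0$,
\[\W\big(\mathrm{Law}(\tau_iZ_{N^2t}),\pi_{\theta(t,i/N)}\big)\leqslant CN^{-\nu}\,.\]
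\item (Fourier's law.) For each $t_0>0$ there is $C_{t_0}$, independent of $N$ and $i$, such that for all $t\geqslant t_0$ and $1\leqslant a\leqslant d$,
\[\big|N\av{j^a}_i(N^2t)+\big(\kappa(\theta)\partial_a\theta\big)(t,i/N)\big|\leqslant C_{t_0}N^{-\nu}\,.\]
\end{enumerate}
\end{thm}

\noindent\textbf{Remarks:}
\begin{itemize}
\item Beyond the two assumptions, neither the anharmonicity nor the oscillation of $\theta_0$ has to be small. No bound on the microscopic temperatures is assumed. On the contrary, (i) shows that they obey the maximum principle up to $CN^{-\nu}$.
\item The estimates involve no averaging in space or time. The restriction $t\geqslant t_0$ in (iii) cannot be replaced by $t\geqslant0$, since the mean currents vanish in the state (a).
\item The constants are not explicit, and they depend on $\gamma$. The theorem does not cover unpinned crystals, unbounded Hessians or boundary reservoirs.
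\end{itemize}

\subsection{Discussion of the log-Sobolev assumption}

Assumption~\ref{A2} concerns the equilibrium measures only. It is a standard way to express the absence of a phase transition. For potentials satisfying Assumption~\ref{A1}, it is known in the following cases.
\begin{itemize}
\item \emph{Convex crystals, in any dimension and for any $I$.} If $F''\geqslant-\lambda'$ and $\inf V''>4d\lambda'$, then $H$ is uniformly convex and the Bakry--\'Emery criterion \cite{BGL} applies. For $d=1$ this is the convexity condition of \cite[Proposition 6]{Mon}, but here the friction is arbitrary.
\item \emph{Non-convex chains, for any $I$.} Take $d=1$, $F$ a positive multiple of $r^2$, and $V=V_c+V_b$ with $\inf V_c''>0$ and $V_b,V_b'$ bounded. This includes multi-well potentials. The uniform log-Sobolev inequality for such one-dimensional systems, with a diagonally dominant quadratic interaction of finite range, is proven in \cite{MN}, following \cite{Zeg}. Folding the ring onto a segment gives an interaction of range two.
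\item \emph{Weakly coupled non-convex crystals, in any dimension.} Take $V=V_c+V_b$ as above and $F$ convex, with $2d\|F''\|_\infty<e^{-\mathrm{osc}(V_b)/T_-}\inf V_c''$. Then the criterion of \cite{OR} applies, the one-site conditional measures being handled by bounded perturbation.
\end{itemize}

\section{Estimates that are uniform in the volume}\label{sec:eq}

\subsection{Negative times and moments}

Write $\theta_k=\theta_0(k/N)$. Both initial laws are invariant for \eqref{eq:sde} with the temperatures $\theta_k$, once a suitable force $B_k(q)$ is added to $-\partial_kU$. In case (b), $B=0$. In case (a), write
\[\sum_k\frac{h_k}{\theta_k}=\sum_k\frac{p_k^2}{2\theta_k}+\tilde U(q)\,.\]
The flow $\dot q_k=p_k$, $\dot p_k=-\theta_k\partial_k\tilde U$ preserves this function and the Lebesgue measure. So we can take
\[B_k=\partial_kU-\theta_k\partial_k\tilde U=\frac12\sum_{l\sim k}\Big(1-\frac{\theta_k}{\theta_l}\Big)F'(q_k-q_l)\,,\qquad|B_k|\leqslant\frac CN\sum_{l\sim k}|q_k-q_l|\,.\]
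We extend $Z$ to $t<0$ as a stationary solution of this dynamics, and we set $T_k(t)=\theta_k$ and $\theta(t,\cdot)=\theta_0$ for $t<0$. The force $B$ acts at negative times only. Whenever it is present, $N$ is assumed to be large.

\begin{lem}\label{lem:moments}
Consider \eqref{eq:sde} with deterministic temperatures $T_k(t)\in I$, with or without the force $B$. For each integer $m\geqslant1$ and all $t\geqslant0$, $\E\,\omega(Z_t)^m\leqslant C_m\E\,\omega(Z_0)^m$. If the coefficients do not depend on time, invariant probability measures exist, and under each of them the mean of $\omega^m$ is at most $C_m$.
\end{lem}

\begin{proof}
For $R\geqslant1$ let $w_k=(R+|k|)^{-d-1}$, so that $|w_k-w_l|\leqslant Cw_k/R$ for $k\sim l$. Set
\[\mathcal V=C_1+\sum_kw_k\Big(h_k+\frac\gamma2p_kq_k+\frac{\gamma^2}4q_k^2\Big)\,.\]
The generator applied to $\mathcal V$ gives
\[\sum_{k,a}(w_{k+\ee_a}-w_k)j_k^a+\sum_kw_k\Big(\gamma T_k-\frac\gamma2p_k^2-\frac\gamma2q_k\partial_kU+B_k\big(p_k+\frac\gamma2q_k\big)\Big)\,.\]
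Since $|F'(r)|\leqslant C|r|$, the first sum and the terms with $B$ are at most $C(R^{-1}+N^{-1})\sum w_k|z_k|^2$, the term $N^{-1}$ being absent if $B=0$. By Assumption~\ref{A1},
\[\sum_kw_kq_k\partial_kU\geqslant(\lambda-4d\lambda'-C/R)\sum_kw_kq_k^2-C\sum_kw_k\,.\]
Moreover $V(r)\geqslant\lambda r^2/2-C(1+|r|)$ and $F(r)\geqslant-\lambda'r^2/2-C(1+|r|)$. Fix $R$ and then $C_1$ large. Then $c\,\omega\leqslant\mathcal V\leqslant C\omega$, and the generator applied to $\mathcal V$ is at most $-c\mathcal V+C$. As $|\na_p\mathcal V|^2\leqslant C\mathcal V$, a Lyapunov inequality of the same form holds for $\mathcal V^m$, and the statements follow.
\end{proof}

By translation, all the moments of $\omega(\tau_iZ_t)$ are bounded, uniformly in $i$, $N$ and $t$, for as long as the temperatures remain in $I$.

\subsection{Parallel coupling and finite speed of propagation}

\begin{lem}\label{lem:speed}
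Let $T\in I$ and $t\geqslant0$.
\begin{enumerate}[label=(\roman*)]
\item Let $Z$ be as in Lemma~\ref{lem:moments}, and let $Z'$ solve \eqref{eq:sde} at constant temperature $T$, with the same Brownian motions. Then
\[\E\|Z_t-Z'_t\|_*^2\leqslant Ce^{Ct}\Big(\E\|Z_0-Z_0'\|_*^2+\int_0^t\sum_ke^{-|k|}|T_k(s)-T|^2\,\dd s+\frac{\E\,\omega(Z_0)}{N^2}\Big)\,,\]
where the last term is absent if $B=0$.
\item Let $Z$ and $Z'$ solve \eqref{eq:sde} at temperature $T$ on $\Lambda_N$ and $\Lambda_n$ respectively, with $n\leqslant N$ and the same Brownian motions on $\Lambda_n$. Then
\[\E\|Z_t-Z'_t\|_*^2\leqslant Ce^{Ct}\Big(\E\|Z_0-Z_0'\|_*^2+e^{-n/4}\,\E\big[\omega(Z_0)+\omega(Z_0')\big]\Big)\,.\]
\item For $f\in\mathcal O$ and $m\in\{1,2,3\}$,
\[|\na^mP_tf(z)(v_1,\dots,v_m)|\leqslant Ce^{Ct}\omega(z)^{1/2}\,\|v_1\|_*\,|v_2|_\infty\cdots|v_m|_\infty\,.\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $b$ be the drift of \eqref{eq:sde}. It has range one, so that
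\[\|\na^mb\,(v_1,\dots,v_m)\|_*\leqslant C\|v_1\|_*|v_2|_\infty\cdots|v_m|_\infty\,,\]
and the same holds with $|\cdot|_\infty$ in place of $\|\cdot\|_*$. Point (i) follows from It\^o's formula, Lemma~\ref{lem:moments} and Gronwall's lemma.

For (ii), the two equations coincide at the sites with $|k|<n/2-1$. The contribution of these sites to $\|Z-Z'\|_*^2$ therefore has a time derivative at most $C\|Z-Z'\|_*^2$. The contribution of the other sites is at most $Ce^{-n/4}(\omega(Z)+\omega(Z'))$. We conclude as for (i).

For (iii), the noise is additive, so the derivatives of the flow $z\mapsto Z_t$ solve the usual variational equations. By induction on $m$, they satisfy almost surely the same bounds as $\na^mb$, with $C$ replaced by $Ce^{Ct}$. The function $f$ depends only on sites adjacent or equal to $0$, and its derivatives are bounded by $C\omega^{1/2}$. The chain rule and Lemma~\ref{lem:moments} give the result.
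\end{proof}

\subsection{Hypocoercivity}

The next estimates belong to the method of H\'erau \cite{Herau} and Villani \cite{Villani}, in the pointwise form of \cite{Baudoin,MonGamma}; see also \cite{GM}. We include the argument because the constants must not depend on the volume.

\begin{lem}\label{lem:hypo}
Let $T\in I$. If $g$ is smooth, with derivatives of polynomial growth, then
\begin{equation}\label{eq:smooth}
|\na P_1g|^2\leqslant CP_1(g^2)\,,\qquad|\na^2P_1g|_{HS}^2\leqslant CP_1\big(|\na g|^2\big)\,,
\end{equation}
where $|\cdot|_{HS}$ is the Hilbert--Schmidt norm. Moreover, for $t\geqslant1$ and the Euclidean Wasserstein distance $W_2$,
\begin{equation}\label{eq:W2}
W_2(\delta_zP_t,\pi_T^N)^2\leqslant Ce^{-ct}\big(N^d+|z|^2\big)\,.
\end{equation}
\end{lem}

\begin{proof}
Let $g_t=P_tg$ and $v=(x,y)=(\na_qg_t,\na_pg_t)$. Then
\[(\partial_t-L)v=\mathcal Jv:=(-\na^2U\,y,\ x-\gamma y)\,,\]
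and the operator norm of $\mathcal J$ is at most $C$. Set $\sigma=\varepsilon\min(t,1)$ and $Q_t(x,y)=\sigma|y|^2+\sigma|y-\sigma x|^2$. We also write $Q_t(\cdot,\cdot)$ for the associated bilinear form. For a small fixed $\varepsilon$ and every vector $v=(x,y)$,
\begin{align}
(\partial_tQ_t)(v)+2Q_t(v,\mathcal Jv)&=4\sigma x\cdot y-2\sigma^2|x|^2+O(\varepsilon)\big(\sigma^2|x|^2+|y|^2\big)\nonumber\\
&\leqslant5|y|^2-\tfrac12\sigma^2|x|^2\,.\label{eq:Q}
\end{align}
Since $(\partial_t-L)g_t^2=-2\gamma T|y|^2$ and $Q_t$ is convex, the function $\Psi_t=\frac3{\gamma T}g_t^2+Q_t(\na g_t)$ satisfies $(\partial_t-L)\Psi_t\leqslant0$. Hence $\Psi_1\leqslant P_1\Psi_0$. This is the first part of \eqref{eq:smooth}, because $Q_0=0$ and $Q_1\geqslant c|\cdot|^2$.

Next, apply the same computation to each component $v_r$ of $v$, using
\[(\partial_t-L)\na v_r=\mathcal J\na v_r+\sum_{r'}\mathcal J_{rr'}\na v_{r'}+\sum_{r'}v_{r'}\na\mathcal J_{rr'}\,.\]
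In the second term, a bounded operator acts on the index $r$. The squared norms of the third terms sum to at most $C|v|^2$, since the interaction has finite range. Therefore $\tilde\Psi_t=\sum_r\big(\frac3{\gamma T}v_r^2+Q_t(\na v_r)\big)$ satisfies $(\partial_t-L)\tilde\Psi_t\leqslant C\tilde\Psi_t$, which gives the second part of \eqref{eq:smooth}.

Now take $g$ bounded above and below by positive constants, with bounded derivatives. By \eqref{eq:Q} and the convexity of $(g,v)\mapsto Q_t(v)/g$,
\[\frac{\dd}{\dd t}\Big(\frac6{\gamma T}\mathrm{Ent}_{\pi_T^N}(g_t)+\int\frac{Q_t(\na g_t)}{g_t}\,\dd\pi_T^N\Big)\leqslant-\int\frac{|y|^2+\sigma^2|x|^2/2}{g_t}\,\dd\pi_T^N\,.\]
Assumption~\ref{A2} then yields $\mathrm{Ent}(P_tg)\leqslant Ce^{-ct}\mathrm{Ent}(g)$. By approximation this holds for all densities $g$. It also holds for the adjoint semigroup, which is conjugate to $P_t$ by $p\mapsto-p$.

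It remains to bound the entropy at time $1$, which we do as in \cite{GW}. Given $z$ and $z'$, let $\phi$ be the cubic polynomial with $(\phi,\dot\phi)(0)=z'-z$ and $(\phi,\dot\phi)(1)=0$. If $Z$ starts from $z$, then $Z+(\phi,\dot\phi)$ starts from $z'$ and equals $Z$ at time $1$. It solves \eqref{eq:sde} with an additional force of Euclidean norm at most $C|z-z'|$. By Girsanov's theorem, the entropy of $\delta_zP_1$ relative to $\delta_{z'}P_1$ is at most $C|z-z'|^2$. By convexity and Lemma~\ref{lem:moments}, its entropy relative to $\pi_T^N$ is at most $C(N^d+|z|^2)$. Talagrand's inequality, which follows from Assumption~\ref{A2} by \cite{OV}, gives \eqref{eq:W2}.
\end{proof}

\subsection{Relaxation of local observables}

We remove the factor $N^d$ by combining the two previous lemmas, as is customary for spin systems \cite{Zeg}.

\begin{prop}\label{prop:relax}
For $T\in I$, $t\geqslant0$ and $3\leqslant n\leqslant N$,
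\begin{equation}\label{eq:relax}
\W(\delta_zP_t,\pi_T^N)^2\leqslant Ce^{-ct}\omega(z)\,,\qquad\W(\pi_T^N,\pi_T^n)\leqslant Ce^{-cn}\,.
\end{equation}
For $f\in\mathcal O$, the function $P_tf-\pi_T^N(f)$ and its partial derivatives of order one and two are bounded by $Ce^{-ct}\omega$. Moreover,
\begin{equation}\label{eq:decay}
|\partial_{p_k}P_tf|+|\partial_{p_k}^2P_tf|\leqslant Ce^{-c(t+|k|)}\omega\,.
\end{equation}
\end{prop}

\begin{proof}
Let $z'$ be the restriction of $z$ to $\Lambda_n$. Then $\|z-z'\|_*^2\leqslant Ce^{-n/4}\omega(z)$ and $n^d+|z'|^2\leqslant Cn^{d+1}\omega(z)$. By Lemma~\ref{lem:speed}(ii) and \eqref{eq:W2} on $\Lambda_n$, for $t\geqslant1$,
\[\W(\delta_zP_t^{N,T},\pi_T^n)^2\leqslant C\big(e^{Ct-n/4}\mathbf 1_{n<N}+n^{d+1}e^{-ct}\big)\omega(z)\,.\]
Integrating against $\pi_T^N$, with $t$ a small multiple of $n$, gives the second part of \eqref{eq:relax}. The first part follows by taking $n=\min(N,\lceil C't\rceil)$ with $C'$ large. Bounded values of $n$ or $t$ are covered by Lemma~\ref{lem:moments}.

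Since $|f(z)-f(z')|\leqslant C(\omega(z)+\omega(z'))^{1/2}\|z-z'\|_*$, we get $|P_tf-\pi_T^N(f)|\leqslant Ce^{-ct}\omega$. For $t\geqslant2$, let $g=P_{t-2}f-\pi_T^N(f)$. By \eqref{eq:smooth} and Lemma~\ref{lem:moments},
\[|\na P_tf|^2+|\na^2P_tf|_{HS}^2\leqslant CP_2(g^2)\leqslant Ce^{-ct}\omega^2\,.\]
For $t\leqslant2$ we use Lemma~\ref{lem:speed}(iii). That lemma also bounds the left side of \eqref{eq:decay} by $Ce^{Ct-|k|/2}\omega$ for all $t$, and \eqref{eq:interp} concludes.
\end{proof}

\section{Response to a slowly varying temperature}\label{sec:response}

\subsection{Response kernels}

For $f\in\mathcal O$, $k\in\Lambda_N$, $s\geqslant0$ and $T\in I$, set
\begin{align*}
K_f^N(k,s;T)&=\gamma\,\pi_T^N\big(\partial_{p_k}^2P_sf\big)=\frac\gamma{T^2}\pi_T^N\big((p_k^2-T)P_sf\big)\,,\\
\Gamma_f^{a,N}(k,s;T)&=\pi_T^N\big(j_k^aP_sf\big)\,.
\end{align*}
We extend these kernels by zero to $k\in\Z^d$.

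\begin{lem}\label{lem:kernels}
We have $\W(\pi_T^N,\pi_{T'}^N)\leqslant C|T-T'|^\beta$ for $T,T'\in I$. As $N\to\infty$ the kernels converge to limits $K_f$ and $\Gamma_f^a$, and
\begin{equation}\label{eq:K}
|K_f(k,s;T)|+\frac{|K_f(k,s;T)-K_f(k,s;T')|}{|T-T'|^\beta}+e^{cN}|(K_f^N-K_f)(k,s;T)|\leqslant Ce^{-c(s+|k|)}\,.
\end{equation}
The same bounds hold for $\Gamma_f^a$. Moreover,
\begin{gather}
\sum_k\int_0^\infty K_f(k,s;T)\,\dd s=\frac{\dd}{\dd T}\pi_T(f)\,,\label{eq:sum0}\\
\sum_kK_{j^a}(k,s;T)=0\,,\qquad\sum_k\int_0^\infty k\,K_{j^a}(k,s;T)\,\dd s=-\kappa(T)\,\ee_a\,.\label{eq:sum1}
\end{gather}
\end{lem}

\begin{proof}
Start the dynamics at temperatures $T$ and $T'$ from the same variable of law $\pi_{T'}^N$, and run them for a time $u$. By Lemma~\ref{lem:speed}(i) and \eqref{eq:relax},
\[\W(\pi_T^N,\pi_{T'}^N)\leqslant C\big(e^{Cu}|T-T'|+e^{-cu}\big)\,,\]
and \eqref{eq:interp} gives the first claim.

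By \eqref{eq:decay}, after a Gaussian integration by parts in the case of $\Gamma$, both finite volume kernels are bounded by $Ce^{-c(s+|k|)}$. Up to the factor $\gamma/T^2$, each of them is the expectation of $g(\tau_kZ_0)f(Z_s)$ for the stationary process, with $g=p_0^2-T$ or $g=j^a$. Couple two such processes optimally for $\W$ at time $0$, and in parallel afterwards. We use Lemmas~\ref{lem:moments} and \ref{lem:speed}, \eqref{eq:relax} and H\"older's inequality. Replacing $T$ by $T'$ changes the kernel by at most $Ce^{C(s+|k|)}|T-T'|^\beta$. Replacing $N$ by $n\leqslant N$ changes it by at most $Ce^{C(s+|k|)}e^{-cn}$, this being trivial when $|k|\geqslant n/4$. With \eqref{eq:interp}, this gives the convergence and \eqref{eq:K}.

By \eqref{eq:Lh}, $\gamma(p_k^2-T)=\sum_a(j_k^a-j_{k-\ee_a}^a)-L^*h_k$, where $L^*=-\mathcal A+\gamma\mathcal S$. Multiplying by $P_sf$ and integrating,
\begin{equation}\label{eq:GK}
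T^2\int_0^\infty K_f^N(k,s;T)\,\dd s=\mathrm{Cov}_{\pi_T^N}(h_k,f)+\sum_{a'}\int_0^\infty\pi_T^N\big((j_k^{a'}-j_{k-\ee_{a'}}^{a'})P_sf\big)\,\dd s\,.
\end{equation}
The sum of the right side over $k\in\Lambda_N$ is $\mathrm{Cov}(H,f)=T^2\frac{\dd}{\dd T}\pi_T^N(f)$. The convergence being uniform in $T$, we get \eqref{eq:sum0}.

The reflection $k_a\mapsto1-k_a$ preserves the dynamics and changes the sign of $j^a$. This gives the first part of \eqref{eq:sum1}. For $f=j^a$ the covariance in \eqref{eq:GK} vanishes, by parity in $p$. Let $N\to\infty$ in \eqref{eq:GK}, multiply by $k_{a'}$ and sum by parts:
\[T^2\sum_k\int_0^\infty k_{a'}K_{j^a}(k,s;T)\,\dd s=-\sum_k\int_0^\infty\Gamma_{j^a}^{a'}(k,s;T)\,\dd s\,.\]
By the reflections and permutations of the coordinates of the lattice, the right side is $-T^2\kappa(T)\mathbf 1_{a=a'}$.
\end{proof}

In finite volume, $\frac{\dd}{\dd T}\pi_T^N(h)=\mathrm{Var}(H)/(N^dT^2)$, and the kinetic energy alone contributes $1/2$. Thus Proposition~\ref{prop:coeff} is proven, except for the positivity of $\kappa$, which is part of Lemma~\ref{lem:symbol}.

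\subsection{The response formula}

Let $G_f(k,s;T)=\int_{T_-}^TK_f(k,s;T')\,\dd T'$. The next result applies to the process $Z$ extended to negative times. It does not use \eqref{eq:sc}.

\begin{prop}\label{prop:response}
Let $t_*\in\R$ and $N^{-1}\leqslant\delta\leqslant1$. Suppose that the temperatures belong to $I$ up to time $t_*$ and that $[T]_{1,t_*}\leqslant\delta$. Then, for all $i$ and $t\leqslant t_*$,
\begin{equation}\label{eq:loceq}
\W\big(\mathrm{Law}(\tau_iZ_t),\pi_{T_i(t)}\big)\leqslant C\delta^\beta\,.
\end{equation}
Moreover, for $f\in\mathcal O$,
\begin{align}
\av f_i(t)&=\pi_{T_i(t)}(f)+\sum_{k\in\Z^d}\int_0^\infty K_f\big(k,s;T_i(t)\big)\big(T_{i+k}(t-s)-T_i(t)\big)\,\dd s+\mathcal R\label{eq:resp1}\\
&=\pi_{T_-}(f)+\sum_{k\in\Z^d}\int_0^\infty G_f\big(k,s;T_{i+k}(t-s)\big)\,\dd s+\mathcal R'\,,\label{eq:resp2}
\end{align}
where $|\mathcal R|+|\mathcal R'|\leqslant C\big(\delta^{1+\beta}+N^{-1}e^{-c\max(t,0)}\big)$.
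\end{prop}

\begin{proof}
Take $i=0$, write $\vartheta=T_0(t)$, and let $P_s$ be the semigroup at temperature $\vartheta$. For $s,u\geqslant0$, start the dynamics at temperature $\vartheta$ from $Z_{t-s-u}$, and couple it in parallel with $Z$ for a time $u$. By Lemma~\ref{lem:speed}(i) and \eqref{eq:relax},
\[\W\big(\mathrm{Law}(Z_{t-s}),\pi_\vartheta^N\big)\leqslant C\big(e^{Cu}(1+s)\delta+e^{-cu}\big)\,.\]
By \eqref{eq:interp}, the left side is at most $C(1+s)\delta^\beta$. For $s=0$ this gives \eqref{eq:loceq}.

Apply It\^o's formula to $P_s f(Z_{t-s})$ between $s=S$ and $s=0$, and let $S\to\infty$. Thanks to Proposition~\ref{prop:relax}, we obtain the exact identity
\begin{multline*}
\E f(Z_t)-\pi_\vartheta^N(f)\\
=\sum_{k\in\Lambda_N}\int_0^\infty\E\Big[\gamma\big(T_k(t-s)-\vartheta\big)\partial_{p_k}^2P_sf+\mathbf 1_{s>t}B_k\partial_{p_k}P_sf\Big](Z_{t-s})\,\dd s\,.
\end{multline*}
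By \eqref{eq:decay}, the terms with $B$ contribute at most $CN^{-1}e^{-c\max(t,0)}$. Next, Lemma~\ref{lem:speed}(iii) shows that $g=\partial_{p_k}^2P_sf$ satisfies
\[|g(z)-g(z')|\leqslant Ce^{Cs}\big(\omega(z)+\omega(z')\big)^{1/2}\|z-z'\|_*\,.\]
Together with \eqref{eq:decay} and the first step, this yields
\[\big|\gamma\,\E g(Z_{t-s})-K_f^N(k,s;\vartheta)\big|\leqslant C\min\big(e^{-c(s+|k|)},e^{Cs}\delta^\beta\big)\,.\]
By \eqref{eq:interp}, this is at most $Ce^{-c(s+|k|)}\delta^\beta$ with smaller $c$ and $\beta$. Since $|T_k(t-s)-\vartheta|\leqslant\delta(1+|k|+\sqrt s)$, we get \eqref{eq:resp1} with $K_f^N$ and $\pi_\vartheta^N$. Passing to $K_f$ and $\pi_\vartheta$ costs $Ce^{-cN}\leqslant C\delta^{1+\beta}$.

Finally, \eqref{eq:K} gives
\[G_f(k,s;T')-G_f(k,s;\vartheta)=K_f(k,s;\vartheta)(T'-\vartheta)+O\big(e^{-c(s+|k|)}|T'-\vartheta|^{1+\beta}\big)\,,\]
and \eqref{eq:sum0} gives $\sum_k\int G_f(k,s;\vartheta)\,\dd s=\pi_\vartheta(f)-\pi_{T_-}(f)$. This proves \eqref{eq:resp2}.
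\end{proof}

\subsection{The linearised self-consistency equation}

Fix $T\in I$ and let $M_T(k,s)=K_{p_0^2}(k,s;T)$. This kernel is even in $k$, and its total mass is $1$ by \eqref{eq:sum0}. We do not know that it is non-negative. In view of \eqref{eq:resp1}, the linearisation of \eqref{eq:sc} is $u=M_T*u$, where
\[(M_T*u)(i,t)=\sum_k\int_0^\infty M_T(k,s)\,u(i-k,t-s)\,\dd s\,.\]
For a kernel $K$ on $\Z^d\times\R_+$, $\xi\in[-\pi,\pi]^d$ and $\mathrm{Re}\,\zeta\geqslant0$, write $\hat K(\xi,\zeta)=\sum_k\int_0^\infty e^{-\ii\xi\cdot k-\zeta s}K(k,s)\,\dd s$.

\begin{lem}\label{lem:symbol}
For all such $\xi$ and $\zeta$,
\begin{equation}\label{eq:symbol}
|\hat M_T(\xi,\zeta)|\leqslant\frac{2\gamma}{2\gamma+\mathrm{Re}\,\zeta}\,,\qquad|1-\hat M_T(\xi,\zeta)|\geqslant c\min\big(1,|\xi|^2+|\zeta|^2\big)\,.
\end{equation}
Moreover $\kappa(T)\geqslant c$.
\end{lem}

\begin{proof}
By \eqref{eq:K}, it is enough to prove \eqref{eq:symbol} for $m=\hat K^N_{p_0^2}(\xi,\zeta)$ and $\xi\in\frac{2\pi}N\Z^d$, with $c$ independent of $N$. We work in the complex space $L^2(\pi_T^N)$, with scalar product $(u,v)=\pi_T^N(\bar uv)$ and norm $\|\cdot\|$. For a function $f$, set
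\[f^\xi=N^{-d/2}\sum_ke^{\ii\xi\cdot k}f\circ\tau_k\,,\qquad\partial_{p_l}^*f=p_lf-T\partial_{p_l}f\,,\qquad\partial_{q_l}^*f=f\,\partial_lU-T\partial_{q_l}f\,.\]
Integration by parts and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\big|\big((\partial_{p_l}^*f)^\xi,\psi\big)\big|\leqslant T\|f\|\,\|\na_p\psi\|\,.
\end{equation}

\medskip\noindent\textbf{Dissipation.} Let $g=(p_0^2-T)^\xi$, so that $\|g\|^2=2T^2$ and $\mathcal Sg=-2g$. Let $\varphi=\int_0^\infty e^{-\zeta s}P_sg\,\dd s$. By Proposition~\ref{prop:relax}, $\varphi$ is $\mathcal C^2$, with derivatives of polynomial growth, and
\begin{equation}\label{eq:resolvent}
(\zeta-\mathcal A-\gamma\mathcal S)\varphi=g\,.
\end{equation}
Since $(g,\varphi)=T^2m/\gamma$, we can write $\varphi=\frac m{2\gamma}g+\psi$ with $\psi$ orthogonal to $g$. Take the real part of the scalar product of \eqref{eq:resolvent} with $\varphi$, and multiply by $\gamma/T^2$:
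\[\mathrm{Re}\,m\geqslant\Big(1+\frac{\mathrm{Re}\,\zeta}{2\gamma}\Big)|m|^2+\frac{\gamma^2}T\|\na_p\psi\|^2\,.\]
This gives the first part of \eqref{eq:symbol}. As $\mathrm{Re}\,m-|m|^2=\mathrm{Re}\big(\bar m(1-m)\big)\leqslant|1-m|$, it also gives
\begin{equation}\label{eq:psi}
\|\na_p\psi\|\leqslant C|1-m|^{1/2}\,.
\end{equation}

\medskip\noindent\textbf{Control of $\zeta$.} By parity in $p$, $(\mathcal Ag,g)=0$. Testing \eqref{eq:resolvent} against $g$ thus gives
\[\frac{T^2}\gamma\zeta m+(\mathcal Ag,\psi)=2T^2(1-m)\,.\]
Now $\mathcal Ag=-2(\partial_{p_0}^*\partial_0U)^\xi$. By \eqref{eq:CS}, \eqref{eq:psi} and $|1-m|\leqslant2$,
\begin{equation}\label{eq:zeta}
|\zeta m|\leqslant C|1-m|^{1/2}\,.
\end{equation}

\medskip\noindent\textbf{Control of $\xi$.} Let $l=\ee_a$ and $w=F''(q_l-q_0)=-\partial_0\partial_lU$. Set
\[w_0=\partial_{q_l}^*w\,,\qquad w_l=\partial_{q_0}^*w\,,\qquad f=p_0w_0-p_lw_l=\partial_{p_0}^*w_0-\partial_{p_l}^*w_l\,.\]
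The operators $\partial_{q_0}^*$ and $\partial_{q_l}^*$ commute, so $\partial_{q_0}^*w_0=\partial_{q_l}^*w_l$. These two terms cancel in the computation of $\mathcal Af$, and we are left with
\[\mathcal Af=\partial_{p_0}^*(p\cdot\na_qw_0)-\partial_{p_l}^*(p\cdot\na_qw_l)\,.\]
By \eqref{eq:CS} and Lemma~\ref{lem:moments}, $|(f^\xi,\psi)|+|(\mathcal Af^\xi,\psi)|\leqslant C\|\na_p\psi\|$. Two integrations by parts give $\pi_T^N(\partial_{q_0}w_0)=\pi_T^N(\partial_{q_l}w_l)=-\|w\|^2$. Computing the Gaussian integrals in $p$, we get
\[(\mathcal Af^\xi,g)=-2T^2\|w\|^2\big(1-e^{\ii\xi_a}\big)\,.\]
Since $\mathcal Sf=-f$ and $(f^\xi,g)=0$, testing \eqref{eq:resolvent} against $f^\xi$ gives
\[\frac m{2\gamma}(\mathcal Af^\xi,g)=-(\zeta+\gamma)(f^\xi,\psi)-(\mathcal Af^\xi,\psi)\,.\]
Moreover $\|w\|\geqslant c$. Indeed, with probability at least $1/2$ the neighbours of $q_0$ are bounded by a constant. On this event the conditional density of $q_0$ is bounded below on any fixed compact set, and $F''$ is not identically zero. Hence
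\begin{equation}\label{eq:xi}
|m|\,|1-e^{\ii\xi_a}|\leqslant C(1+|\zeta|)|1-m|^{1/2}\,.
\end{equation}
If $|1-m|\leqslant1/2$, then \eqref{eq:zeta} and \eqref{eq:xi} give $|\zeta|+|\xi|\leqslant C|1-m|^{1/2}$. This proves \eqref{eq:symbol}.

\medskip\noindent\textbf{Positivity of $\kappa$.} Apply $\gamma\,\pi_T^N(\partial_{p_k}^2P_s\,\cdot)$ to the expression of $Lh$ given by \eqref{eq:Lh}, integrate in $s$ and let $N\to\infty$:
\[\gamma\mathbf 1_{k=0}-\gamma\int_0^\infty M_T(k,s)\,\dd s=\sum_a\int_0^\infty\big(K_{j^a}(k,s;T)-K_{j^a}(k+\ee_a,s;T)\big)\,\dd s\,.\]
By \eqref{eq:sum1}, as $\xi\to0$,
\[\gamma\big(1-\hat M_T(\xi,0)\big)=\sum_a(1-e^{\ii\xi_a})\hat K_{j^a}(\xi,0)=\kappa(T)\sum_a\xi_a^2+o(|\xi|^2)\,.\]
Since $\hat M_T(\xi,0)$ is real and at most $1$, \eqref{eq:symbol} gives $\kappa(T)\geqslant c$.
\end{proof}

We deduce a Liouville theorem, stated in the form in which it will be used.

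\begin{lem}\label{lem:liouville}
Let $\alpha\in(0,1)$, $\vartheta\in I$ and $r_n\geqslant1$. Let $u_n$ be measurable functions on $\Z^d\times(-\infty,0]$ with $u_n(0,0)=0$ and $[u_n]_{\alpha,0}\leqslant1$. Suppose that one of the following holds:
\begin{enumerate}[label=(\Alph*)]
\item $(r_n)$ is bounded, and $u_n-M_\vartheta*u_n\to0$ locally uniformly;
\item $r_n\to\infty$, and every locally uniform limit point $\tilde u$ of $\tilde u_n(x,\tau)=r_n^{-\alpha}u_n(\lfloor r_nx\rfloor,r_n^2\tau)$ solves $e'(\vartheta)\partial_\tau\tilde u=\kappa(\vartheta)\Delta\tilde u$ in the sense of distributions on $\R^d\times(-\infty,0)$.
\end{enumerate}
Then $\sup\{|u_n(X)|:\rho(X,0)\leqslant r_n\}=o(r_n^\alpha)$.
\end{lem}

\begin{proof}
In case (B), the Arzel\`a--Ascoli argument shows that every subsequence of $(\tilde u_n)$ has a locally uniform limit point $\tilde u$. It is continuous, and $|\tilde u(x,\tau)|\leqslant C(|x|+|\tau|^{1/2})^\alpha$. The interior estimate for the heat equation on cylinders of size $R$ gives $|\na\tilde u|\leqslant CR^{\alpha-1}\to0$. So $\tilde u$ is constant in $x$, hence also in $\tau$, and $\tilde u=0$.

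In case (A), extract a subsequence along which $u_n/\rho(\cdot,0)^\alpha$ converges weakly-$*$ in $L^\infty$. Then $M_\vartheta*u_n$ converges pointwise. It is equicontinuous, by continuity of translations in weighted $L^1$ spaces. Hence $u_n$ converges locally uniformly to a continuous function $u$ with $u=M_\vartheta*u$, $u(0,0)=0$ and $|u|\leqslant\rho(\cdot,0)^\alpha$. We have to show that $u$ is constant.

Consider the convolution algebra of kernels on $\Z^d\times\R_+$ that are integrable against $1+|k|+s$, with a unit $\mathrm{Id}$ adjoined. It acts on functions of at most linear growth on $\Z^d\times(-\infty,0]$. By the Wiener--Gelfand theorem \cite{GRS}, $\mathrm{Id}-K$ is invertible in this algebra whenever $\hat K(\xi,\zeta)\neq1$ for all $\xi$ and all $\mathrm{Re}\,\zeta\geqslant0$. The same holds for kernels on $\R_+$ alone.

Let $\hat\psi$ be a smooth periodic function of $\xi$ that vanishes near $0$. Let $\hat\chi$ be another such function, with values in $[0,1]$ and equal to $1$ on the support of $\hat\psi$. They define rapidly decreasing spatial kernels $\psi$ and $\chi$. By \eqref{eq:symbol}, $\hat\chi\hat M_\vartheta$ never equals $1$. Since
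\[(\mathrm{Id}-\chi*M_\vartheta)*\psi*u=\psi*(u-M_\vartheta*u)=0\,,\]
we get $\psi*u=0$. For each $t$, the spatial Fourier transform of $u(\cdot,t)$ is therefore supported at $0$. Thus $u(\cdot,t)$ is a polynomial, and it is constant because $\alpha<1$.

Now $u=u(t)$ solves $u=m_0*u$, where $m_0(s)=\sum_kM_\vartheta(k,s)$. Let $m_1(s)=\int_s^\infty m_0$. The Laplace transform of $\mathrm{Id}-m_0+m_1$ is
\[\big(1-\hat M_\vartheta(0,\zeta)\big)\frac{1+\zeta}\zeta\,.\]
It does not vanish for $\zeta\neq0$ by the second part of \eqref{eq:symbol}, nor for $\zeta=0$ by the first part. So $\mathrm{Id}-m_0+m_1$ is invertible. Its product with $\mathrm{Id}-e^{-s}$ is $\mathrm{Id}-m_0$. Hence $u(t)=\int_{-\infty}^te^{s-t}u(s)\,\dd s$, and differentiating gives $u'=0$.
\end{proof}

\section{Application to the self-consistent dynamics}\label{sec:proof}

From now on $Z$ is the process of Theorem~\ref{thm:main}. Fix
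\begin{equation}\label{eq:alpha}
\frac1{1+\beta}<\alpha<1\,,\qquad\delta=N^{-\alpha}\log N\,.
\end{equation}
With this choice, the error $\delta^{1+\beta}$ of the response formula is polynomially smaller than the expected size $1/N$ of the current. Constants may now depend on $\alpha$, and $N$ is large. For $t_*\geqslant0$, consider the condition
\begin{equation}\label{eq:boot}
T_i(t)\in I\quad\text{for all $i$ and all $t\leqslant t_*$}\,,\qquad\text{and}\qquad[T]_{\alpha,t_*}\leqslant\delta\,.
\end{equation}
It implies the hypothesis of Proposition~\ref{prop:response}. We first show that it implies the convergence to $\theta$ up to time $t_*$, and then that it holds for all $t_*$.

\subsection{Stability under a H\"older bound}

Let $\Phi(T)=\int_{T_-}^T\kappa$. Lattice functions are extended to $x\in\R^d$ by $g(x)=g_{\lfloor x\rfloor}$.

\begin{lem}\label{lem:meso}
Assume \eqref{eq:boot} and let $\ell\geqslant1$. On $\R^d\times[0,t_*-\ell^2]$, there exist smooth functions $\bar h,\bar\Phi$ and a vector field $R$, all $N$-periodic in space, such that
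\begin{gather*}
\partial_t\bar h=\Delta\bar\Phi+\na\cdot R\,,\\
|\bar h-e(T)|+|\bar\Phi-\Phi(T)|\leqslant C\delta\ell^\alpha\,,\qquad|R|\leqslant C\big(\delta^{1+\beta}+\delta\ell^{\alpha-2}\big)\,.
\end{gather*}
\end{lem}

\begin{proof}
Let $\psi$ be a smooth probability density with compact support in $\R^d\times(0,1)$, and set
\[\bar g(x,t)=\int\psi(y,\sigma)\,g(x+\ell y,t+\ell^2\sigma)\,\dd y\,\dd\sigma\,.\]
For $t\leqslant t_*-\ell^2$,
\begin{equation}\label{eq:moll}
|\bar g-g|+\ell^2|\partial_t\bar g|+\ell^2|\na^2\bar g|\leqslant C\ell^\alpha[g]_{\alpha,t_*}\,.
\end{equation}
Let $\bar h$, $\bar j^a$ and $\bar\Phi$ be the averages of $\av h$, $\av{j^a}$ and $\Phi(T)$. By \eqref{eq:resp1}, $\av h=e(T)+O(\delta)$, and the bounds on $\bar h$ and $\bar\Phi$ follow.

Let $g_{k,s}=G_{j^a}(k,s;T(\cdot,\cdot))$. Then $[g_{k,s}]_{\alpha,t_*}\leqslant Ce^{-c(s+|k|)}\delta$, and by \eqref{eq:sum1},
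\[\sum_kg_{k,s}=0\,,\qquad\sum_k\int_0^\infty k\,g_{k,s}\,\dd s=-\Phi(T)\,\ee_a\,.\]
The average in time of $N^{-1}e^{-ct}$ is at most $CN^{-1}\ell^{-2}\leqslant C\delta\ell^{\alpha-2}$. Averaging \eqref{eq:resp2}, and then using Taylor's formula with \eqref{eq:moll}, we get
\begin{align*}
\bar j^a(x,t)&=\sum_k\int_0^\infty\bar g_{k,s}(x+k,t-s)\,\dd s+O\big(\delta^{1+\beta}+\delta\ell^{\alpha-2}\big)\\
&=-\partial_a\bar\Phi(x,t)+O\big(\delta^{1+\beta}+\delta\ell^{\alpha-2}\big)\,.
\end{align*}
By \eqref{eq:cons}, the equation holds with $R_a=-\partial_a\bar\Phi-\int_0^1\bar j^a(x-u\ee_a,t)\,\dd u$. The bound on $R$ follows from the last display and from \eqref{eq:moll} for $\bar\Phi$.
\end{proof}

\begin{prop}\label{prop:stab}
There exist $C,\nu>0$, independent of $N$ and $t_*$, such that \eqref{eq:boot} implies
\[|T_i(t)-\theta(t/N^2,i/N)|\leqslant CN^{-\nu}\qquad\text{for all $i$ and all $t\leqslant t_*$}\,.\]
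\end{prop}

\begin{proof}
Take $\ell=\sqrt N$. By \eqref{eq:alpha}, there is $\nu_0\in(0,1)$ such that $\delta\ell^\alpha+N|R|\leqslant C\eta$, where $\eta=N^{-\nu_0}$. On $\TT^d$, for $0\leqslant N^2t\leqslant t_*-\ell^2$, set
\begin{gather*}
\Theta(t,x)=T(Nx,N^2t)\,,\\
v=\bar h(Nx,N^2t)-e(\theta)-v_0\,,\qquad y=\bar\Phi(Nx,N^2t)-\Phi(\theta)\,.
\end{gather*}
The constant $v_0$ is chosen so that $v(0,\cdot)$ has mean zero. By Lemma~\ref{lem:meso},
\[\partial_tv=\Delta y+\na\cdot\big(NR(Nx,N^2t)\big)\,,\]
so $v$ has mean zero at all times. Moreover $|v_0|+\|v(0,\cdot)\|_\infty\leqslant C\eta$, and
\[v=e(\Theta)-e(\theta)+O(\eta)\,,\qquad y=\Phi(\Theta)-\Phi(\theta)+O(\eta)\,.\]
The derivatives of $e$ and $\Phi$ are bounded above and below by positive constants. Hence $vy\geqslant cv^2-C\eta^2$, and
\[\frac12\frac{\dd}{\dd t}\|v\|_{H^{-1}}^2\leqslant-\int vy+C\eta\|v\|_{H^{-1}}\leqslant-c\|v\|_{H^{-1}}^2+C\eta^2\,.\]
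Thus $\|v\|_{H^{-1}}\leqslant C\eta$, uniformly in time.

Let $\alpha_0\leqslant\alpha$ be a H\"older exponent of $\theta$. Test $v$ against a smooth bump of mass one and radius $\sigma\geqslant1/N$. By \eqref{eq:boot},
\[|e(\Theta)-e(\theta)|\leqslant C\eta\,\sigma^{-1-d/2}+C\sigma^{\alpha_0}\log N\,.\]
The choice $\sigma=\eta^{1/(d+2)}$ gives the result on $[0,t_*-\ell^2]$. It is trivial at negative times. It extends to the last interval of length $\ell^2$ by the H\"older bounds in time on $T$ and $\theta$.
\end{proof}

\subsection{The H\"older bound holds at all times}

\begin{prop}\label{prop:holder}
For each $\alpha$ as in \eqref{eq:alpha} and all large enough $N$, \eqref{eq:boot} holds for every $t_*\geqslant0$.
\end{prop}

\begin{proof}
At negative times, Proposition~\ref{prop:response} applies with $C/N$ in place of $\delta$. By stationarity it gives $T_i(0)=\theta_0(i/N)+O(1/N)$. So the $T_i(0)$ lie in the interior of $I$, and $[T]_{\alpha,0}\leqslant CN^{-\alpha}=o(\delta)$.

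The functions $T_i$ are continuous on $[0,\infty)$. Since $\rho\geqslant1$, so is $t\mapsto[T]_{\alpha,t}$. Let $t_N$ be the first time at which $[T]_{\alpha,t}=\delta$ or one of the temperatures reaches the boundary of $I$. Suppose that $t_N<\infty$ along a sequence $N\to\infty$. Then \eqref{eq:boot} holds with $t_*=t_N$. By Proposition~\ref{prop:stab}, the temperatures stay away from the boundary of $I$. Hence $[T]_{\alpha,t_N}=\delta$.

Choose $X_0=(l,t)$ and $X_1=(l',t')$, with $t'\leqslant t\leqslant t_N$, such that
\[|T(X_1)-T(X_0)|\geqslant\frac12\delta r^\alpha\,,\qquad\text{where }r=\rho(X_0,X_1)\,.\]
Then $t>0$. Since $T$ is bounded, $\delta r^\alpha\leqslant C$, and so $r/N\to0$. Proposition~\ref{prop:stab} and the uniform continuity of $\theta$ then show that $\varepsilon:=\delta r^\alpha\to0$. Set
\[u_N(i,s)=\frac{T_{l+i}(t+s)-T(X_0)}\delta\,,\qquad s\leqslant0\,.\]
Along a subsequence, $T(X_0)$ converges to some $\vartheta$, and $r$ is bounded or tends to infinity. We check that Lemma~\ref{lem:liouville} applies in both cases. This contradicts the choice of $X_1$.

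\medskip\noindent\textbf{Case of bounded $r$.} At non-negative times, \eqref{eq:sc} and \eqref{eq:resp1} with $f=p_0^2$ show that the sum in \eqref{eq:resp1} is $O(\delta^{1+\beta}+1/N)=o(\delta)$. At negative times this sum is $O(1/N)$, since $\theta_0$ is Lipschitz. We divide by $\delta$, and use the H\"older bound in \eqref{eq:K} and the fact that $M_\vartheta$ has mass one. This gives (A).

\medskip\noindent\textbf{Case $r\to\infty$.} Let $\tilde u$ be a limit point of the rescaled functions. We may assume that $-t/r^2$ converges to some $\tau_0\in[-\infty,0]$. Apply Lemma~\ref{lem:meso} with $\ell=\sqrt r$, at the points $(l+rx,t+r^2\tau)$. Since $\varepsilon\to0$ and $\delta\ell^\alpha=o(\varepsilon)$,
\[\frac{\bar h-e(T(X_0))}\varepsilon\to e'(\vartheta)\tilde u\,,\qquad\frac{\bar\Phi-\Phi(T(X_0))}\varepsilon\to\kappa(\vartheta)\tilde u\,,\]
locally uniformly on $\{\tau_0<\tau<0\}$. By \eqref{eq:alpha}, the rescaled remainder satisfies
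\[\frac{r|R|}\varepsilon\leqslant C\big(N^{1-\alpha}\delta^\beta+r^{-\alpha/2}\big)\to0\,.\]
So $\tilde u$ solves the heat equation of (B) for $\tau>\tau_0$. For $\tau<\tau_0$ it is constant, because $\theta_0$ is Lipschitz and $r/(N\varepsilon)=(r/N)^{1-\alpha}/\log N\to0$. Being continuous, it is a distributional solution across $\tau=\tau_0$. This gives (B).
\end{proof}

Point (i) of Theorem~\ref{thm:main} follows from Propositions~\ref{prop:stab} and \ref{prop:holder}, applied with any one admissible $\alpha$. Point (ii) follows, with a smaller $\nu$, from (i), \eqref{eq:loceq} and the first claim of Lemma~\ref{lem:kernels}.

\subsection{Fourier's law on each bond}

Write $D_ag_i=g_{i+\ee_a}-g_i$. A second blow-up shows that the discrete gradient of the temperature varies slowly.

\begin{prop}\label{prop:grad}
For each $\alpha$ as in \eqref{eq:alpha}, each $t_0>0$ and all large enough $N$,
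\[|D_aT(X)-D_aT(X')|\leqslant\delta^{1+\beta}(\log N)\,\rho(X,X')^{\alpha\beta}\]
for all points $X,X'$ with times at least $t_0N^2$.
\end{prop}

\begin{proof}
Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,t_0/2]$ and to $1$ on $[t_0,\infty)$. Set
\[w(i,t)=\chi(t/N^2)\,D_aT_i(t)\,,\qquad Y=[w]_{\alpha\beta,\infty}\,.\]
By Proposition~\ref{prop:holder}, $|w|\leqslant2\delta$, so $Y$ is finite. Suppose that $Y>\delta^{1+\beta}\log N$ along a sequence $N\to\infty$.

Choose $X_0=(l,t)$, and $X_1$ at a time no later than $t$, such that $|w(X_1)-w(X_0)|\geqslant Yr^{\alpha\beta}/2$ with $r=\rho(X_0,X_1)$. Then $t\geqslant t_0N^2/2$. Also $(\delta r^\alpha)^\beta\leqslant8/\log N$, so that $r/N\to0$. Set
\[\vartheta_N=T(X_0)\,,\qquad\chi_0=\chi(t/N^2)\,,\qquad\eta=\delta^{1+\beta}r^{\alpha\beta}\,,\qquad u_N=\frac{w(X_0+\cdot)-w(X_0)}Y\,.\]
Note that $\eta=o(Yr^{\alpha\beta})$ and $\delta r^2/N^2\leqslant\eta$. We may assume that $\vartheta_N\to\vartheta$, and that $r$ is bounded or tends to infinity. Again it is enough to check the hypothesis of Lemma~\ref{lem:liouville}, now with the exponent $\alpha\beta$.

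Let $X$ satisfy $\rho(X,X_0)=O(r+|k|+\sqrt s)$. The mean value theorem, \eqref{eq:K} and \eqref{eq:boot} give, for $f\in\mathcal O$,
\begin{equation}\label{eq:DG}
\chi_0\,D_a\big[G_f(k,s;T)\big](X)=K_f(k,s;\vartheta_N)\,w(X)+O\big(e^{-c(s+|k|)}\eta\big)\,.
\end{equation}
At distance $O(r)$ from $X_0$, times are at least $t_0N^2/4$. There the remainder in \eqref{eq:resp2} is $O(\delta^{1+\beta})$, and $\chi_0D_aT=w+O(\eta)$.

\medskip\noindent\textbf{Case of bounded $r$.} Apply $\chi_0D_a$ to \eqref{eq:resp2} with $f=p_0^2$. By \eqref{eq:sc} and \eqref{eq:DG}, $w=M_{\vartheta_N}*w+O(\eta)$ at bounded distance from $X_0$. This gives (A).

\medskip\noindent\textbf{Case $r\to\infty$.} Let $\varphi\in\mathcal C_c^\infty(\R^d\times(-\infty,0))$ and $\varphi_r(i,t')=\varphi\big((i-l)/r,(t'-t)/r^2\big)$. By \eqref{eq:cons},
\[\frac{\chi_0}{r^d}\sum_{i\in\Z^d}\int\Big(D_a\av h\,\partial_t\varphi_r+\sum_{a'}D_a\av{j^{a'}}\,D_{a'}\varphi_r\Big)\dd t'=0\,.\]
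We insert \eqref{eq:resp2} and move the shifts by $(k,s)$ onto $\varphi_r$. Below, $L^1$ norms are taken on $\Z^d\times\R$.

In the energy term, $\|\partial_t\varphi_r\|_{L^1}\leqslant Cr^d$. So the remainder $\mathcal R'$ and the error in \eqref{eq:DG} contribute $O(\eta)$.

In the current term, $\mathcal R'$ contributes $O(\delta^{1+\beta})$ after summing $D_a$ by parts, since the second differences of $\varphi_r$ have $L^1$ norm at most $Cr^d$. Moreover $\sum_kG_{j^{a'}}(k,s;\cdot)=0$. We can therefore replace the shifted test function by
\[D_{a'}\varphi_r(i-k,t'+s)-D_{a'}\varphi_r(i,t'+s)\,,\]
whose $L^1$ norm is at most $C|k|r^d$. The error in \eqref{eq:DG} then contributes $O(\eta)$ as well.

We have obtained $r^{-d}\sum_i\int w\,\Xi\,\dd t'=O(\eta)$, where
\[\Xi(i,t')=\sum_k\int_0^\infty\Big(K_h(k,s;\vartheta_N)\,\partial_t\varphi_r+\sum_{a'}K_{j^{a'}}(k,s;\vartheta_N)\,D_{a'}\varphi_r\Big)(i-k,t'+s)\,\dd s\,.\]
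The total mass of $\Xi$ is zero, so $w$ can be replaced by $w-w(X_0)$. By Taylor's formula, \eqref{eq:sum0} and \eqref{eq:sum1}, in the rescaled variables
\[r^2\,\Xi\to e'(\vartheta)\partial_\tau\varphi+\kappa(\vartheta)\Delta\varphi\,.\]
Thanks to \eqref{eq:K}, this convergence holds in $L^1$ with any polynomial weight. Dividing by $Yr^{\alpha\beta}$ and passing to the limit gives (B).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $\nu\in(0,1)$ be an exponent for which (i) holds. Since the statement (i) does not involve $\alpha$, we are free to choose $\alpha$ in \eqref{eq:alpha} so close to $1$ that
\begin{equation}\label{eq:choice}
1-\alpha<\alpha\beta\nu/2\,.
\end{equation}
Apply Proposition~\ref{prop:grad} with $t_0/2$, write $Y=\delta^{1+\beta}\log N$, and let $t\geqslant t_0N^2$.

By the first part of \eqref{eq:sum1}, in \eqref{eq:resp1} for $f=j^a$ we can replace $T_{i+k}(t-s)-T_i(t)$ by $T_{i+k}(t-s)-T_i(t-s)$. For $s\leqslant t_0N^2/2$, summing along a lattice path from $i$ to $i+k$,
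\[T_{i+k}(t-s)-T_i(t-s)=\sum_{a'}k_{a'}D_{a'}T_i(t)+O\big(Y(1+|k|+s)^2\big)\,.\]
Larger values of $s$ give an exponentially small contribution. The second part of \eqref{eq:sum1} then yields the microscopic Fourier law
\begin{equation}\label{eq:micro}
\av{j^a}_i(t)=-\kappa\big(T_i(t)\big)\big(T_{i+\ee_a}(t)-T_i(t)\big)+O(Y)\,.
\end{equation}

Finally, compare $D_aT_i(t)$ with its average over $n=\lceil N^{1-\nu/2}\rceil$ consecutive bonds. Let $\alpha_1$ be a H\"older exponent of $\na\theta$, which does not depend on $t_0$. By Proposition~\ref{prop:grad} and (i),
\begin{align*}
ND_aT_i(t)&=\frac Nn\big(T_{i+n\ee_a}(t)-T_i(t)\big)+O\big(NYn^{\alpha\beta}\big)\\
&=\partial_a\theta(t/N^2,i/N)+O\big(N^{-\nu/2}+N^{-\alpha_1\nu/2}+NYn^{\alpha\beta}\big)\,.
\end{align*}
We have $NY\leqslant NYn^{\alpha\beta}\leqslant CN^{1-\alpha-\alpha\beta\nu/2}(\log N)^3$, which decays polynomially by \eqref{eq:choice}. With \eqref{eq:micro}, (i) and the H\"older continuity of $\kappa$, this gives (iii), with a smaller $\nu$, for $N$ larger than a threshold depending on $t_0$. For the finitely many remaining $N\geqslant N_0$, the currents are bounded uniformly in time by Lemma~\ref{lem:moments}, and it suffices to enlarge $C_{t_0}$.
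\end{proof}

\end{document}
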